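\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\epsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{The Complexity of Properly PAC-Learning DNF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
DNF formulas with $s$ terms over $n$ variables can be PAC-learned with DNF hypotheses in time $2^{\tilde O(\sqrt{n\log s})}\poly(1/\eps)$. We prove, under the randomized Exponential Time Hypothesis, that the exponent is optimal up to a factor of $n^{o(1)}$. This holds already for $s=2^{n^{o(1)}}$, and even if the learner knows the distribution and has membership queries. For polynomial-size DNF, where earlier lower bounds were at most quasipolynomial, the same hypothesis rules out time $2^{n^c}\poly(1/\eps)$ for a constant $c>0$, and implies that even weak proper learning takes time $2^{n^{1/\poly(\log\log n)}}$. Assuming near-exponentially secure local pseudorandom generators, we obtain the optimal exponent $1/2$ for polynomial-size DNF as well.
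\end{abstract}

\section{Introduction}

The problem of learning DNF formulas is as old as the PAC model~\cite{Val84}. In its \emph{proper} version the learner must output a DNF formula, which may be as large as the running time permits. Alekhnovich et al.~\cite{ABFKP08} gave a proper algorithm with running time
\begin{equation}\label{eq:upper}
2^{O(\sqrt{n\log s}\,\log n)}\cdot\poly(1/\eps),
\end{equation}
where $n$ is the number of variables, $s$ is the number of terms and $\eps$ is the error. Hellerstein, Kletenik, Sellie and Servedio~\cite{HKSS12} obtained the same bound from their seed lemma. They extended it to learning with equivalence queries and showed that it is essentially optimal in that model.

Their lower bound is information-theoretic and depends on adversarial counterexamples. It does not apply to PAC learning, where polynomially many examples suffice and the difficulty is computational. There, Pitt and Valiant~\cite{PV88} proved hardness when the hypothesis may be no larger than the target. Alekhnovich et al.\ ruled out all polynomial-time proper algorithms unless $\mathrm{NP}=\mathrm{RP}$, and Feldman~\cite{Fel09} extended this to algorithms with membership queries. Khot and Saket~\cite{KS08} proved hardness of weak learning by DNF formulas of constant size. Koch, Strassle and Tan~\cite{KST23} proved a time bound of $n^{\tilde\Omega(\log\log n)}$ for $s=n$ under the randomized Exponential Time Hypothesis (rETH); see also~\cite{Bsh23}, and~\cite{CRGS26} for monotone circuits. Superpolynomial bounds that allow arbitrary hypotheses follow from average-case and cryptographic assumptions~\cite{DS16,DV21,Var26}. To our knowledge, no previous lower bound for polynomial-size DNF was more than quasipolynomial.

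We show that under rETH the exponent in~\eqref{eq:upper} is optimal up to a factor of $n^{o(1)}$ (Theorem~\ref{thm:tight}). The result covers the tradeoff between $n$ and $s$: it applies with $\log s=n^{\alpha+o(1)}$ for every rational $0\le\alpha<1$. It holds even if the learner has membership queries and knows the distribution. For $\alpha=0$ the complexity of proper learning is therefore $2^{n^{1/2\pm o(1)}}\poly(1/\eps)$. The improper algorithm of Klivans and Servedio~\cite{KS04} learns the same class in time $2^{n^{1/3+o(1)}}\poly(1/\eps)$. Thus, under rETH, requiring DNF hypotheses changes the exponent of the problem.

We prove two further results under rETH for targets with at most $n$ terms. Properly learning them with any noticeable advantage over random guessing takes time $2^{n^{1/\poly(\log\log n)}}$, even with membership queries (Theorem~\ref{thm:weak}). From random examples, they cannot be properly learned in time $2^{n^c}\poly(1/\eps)$, for an absolute constant $c>0$ (Theorem~\ref{thm:poly}).

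Both bounds improve if there are local pseudorandom generators with near-exponential security. Polynomial-size DNF then requires the full exponent $1/2$, and weak learning requires time $2^{n^{\Omega(1)}}$ (Theorem~\ref{thm:prg}).

The lower bounds that have the form $T\cdot\poly(1/\eps)$ are proved with exponentially small $\eps$. They determine the factor in front of $\poly(1/\eps)$ in~\eqref{eq:upper}. We do not determine the optimal exponent for constant $\eps$, and we do not know whether rETH alone gives the exponent $1/2$ for $s=\poly(n)$.

The main tool is a lemma on constraint systems that remain unsatisfiable when each unknown may take a long list of values. The connection is that the conjunction of several terms is again a term, so a large hypothesis can use terms that encode many candidate solutions at once. To reach the exponent $1/2$ we must turn a 3-CNF formula with $N$ variables into a system with about $N$ unknowns that resists lists of length about $N$, while each constraint reads only $N^{o(1)}$ bits. We do this with the local decoding procedure for tensor codes of Gopalan, Guruswami and Raghavendra~\cite{GGR11} and Hemenway, Ron-Zewi and Wootters~\cite{HRW20}. Each unknown is then represented by about $N$ Boolean variables, which gives $n\approx N^2$.

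Several other ingredients have precedents. Satisfaction by lists appears in the minimization version of Label Cover~\cite{ABSS97,DS04} and in~\cite{BK22}. Our encoding of values by terms is in the spirit of Umans's use of dispersers~\cite{Uma99}. The gadget of Section~\ref{sec:weak} is a probabilistic form of the reduction from Label Cover to Red-Blue Set Cover~\cite{CDKM00,DS04}. Adding terms that accept malformed inputs, in order to neutralize membership queries, is an idea of Angluin and Kharitonov~\cite{AK95}.

\section{Preliminaries}

A \emph{term} is a conjunction of literals, and a \emph{DNF} is a disjunction of terms. Its \emph{size} is the number of terms. Logarithms are base 2, and $[k]=\{1,\dots,k\}$. Appendix~\ref{app:models} defines the learning model and rETH.

A \emph{constraint system} consists of $k$ \emph{sites}, an alphabet $\Sigma$ of \emph{labels}, and a sequence of $M$ \emph{constraints}. We reserve the word ``variable'' for Boolean variables. A constraint specifies a nonempty set of sites and a set of \emph{allowed tuples} of labels for them. We write $v\in e$ if $v$ is a site of constraint $e$. The system is \emph{satisfiable} if some labeling $w\in\Sigma^k$ restricts to an allowed tuple $w|_e$ on every constraint $e$. It has \emph{arity $K$} if every constraint has at most $K$ sites. It is \emph{$K$-local} if, in addition, every site belongs to at most a $K/k$ fraction of the constraints.

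A 3-CNF formula is \emph{$\gamma$-far} if every assignment falsifies at least a $\gamma$ fraction of its clauses. The following fact combines the sparsification lemma~\cite{IPZ01} with PCPs of quasilinear size~\cite{BS08,Din07} and the usual reduction to bounded occurrence.

\begin{fact}\label{fact:gap}
There are constants $\gamma,\Delta,c_0>0$ for which the following holds under rETH. Consider 3-CNF formulas with $N$ variables, each occurring in at least one and at most $\Delta$ clauses. No randomized algorithm running in time $2^{N/(\log N)^{c_0}}$ distinguishes the satisfiable formulas from the $\gamma$-far ones.
\end{fact}

Sections~\ref{sec:weak} and~\ref{sec:poly} also use PCPs with small error.

\begin{fact}[\cite{DHK15,DFKRS11}; see Theorems 1.4 and 1.5 of \cite{DHK15}]\label{fact:pcp}
For each of the following settings, a 3-CNF formula of size $N$ can be mapped, in time $N^{O(K)}$, to a system of arity $K$ with $M,|\Sigma|\le\poly(N)$. If the formula is satisfiable, so is the system. Otherwise every labeling satisfies at most a $\theta$ fraction of the constraints.
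\begin{enumerate}
\item[(a)] $K=\lceil(\log\log N)^{c_1}\rceil$ and $\theta=N^{-\beta}$, for some constants $c_1\ge1$ and $\beta>0$.
\item[(b)] $K=O(1)$ and $\theta=2^{-(\log N)^{3/4}}$.
\end{enumerate}
\end{fact}

All of our reductions use the learner in the same way.

\begin{observation}\label{obs:test}
Suppose $A$ properly learns $s$-term DNF to error $\eps$ in time $T$, and let $\eps'>\eps$. Given a source of labeled examples, we can distinguish the following cases with probability at least $0.89$, using $\poly(n,T,1/(\eps'-\eps))$ time and examples:
\begin{itemize}
\item the labels are given by an $s$-term DNF $f$;
\item every DNF of size at most $T$ has error at least $\eps'$.
\end{itemize}
To do so, run $A$ for $T$ steps, reject if it has not output a DNF, and otherwise estimate the error of its output on fresh examples. If $A$ uses membership queries, we also need a procedure that answers them according to $f$ in the first case.
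\end{observation}

We freely pad with dummy variables that are 0 in every example. Setting variables to 0 does not increase the size of a DNF, so padding preserves both cases.

\section{Lists}

\begin{definition}
A \emph{list assignment} gives each site $v$ a possibly empty set $L_v\subseteq\Sigma$. It \emph{satisfies} a constraint $e$ if $\prod_{v\in e}L_v$ contains an allowed tuple. A system is \emph{$(h,\eta)$-sound} if every list assignment with all $|L_v|\le h$ satisfies at most an $\eta$ fraction of the constraints.
\end{definition}

If every labeling satisfies at most a $\theta$ fraction of a system of arity $K$, then choosing a random element of each list shows that the system is $(h,h^K\theta)$-sound. Applied to Fact~\ref{fact:pcp}, this handles only lists much shorter than the number of sites. The next lemma handles lists as long as the number of sites.

Throughout the paper, let $\Lambda=2^{\sqrt{\log N}\,\log\log N}=N^{o(1)}$.

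\begin{lemma}[List lemma]\label{lem:list}
Let $\varphi$ be a formula as in Fact~\ref{fact:gap}. In time $2^{\Lambda^{O(1)}}$ we can construct a $K$-local system $\Psi$ with $k$ sites, $M$ constraints and alphabet $\Sigma$, where
\[
k/N,\quad N/k,\quad K,\quad \log M,\quad \log|\Sigma|\ \le\ \Lambda^{O(1)}.
\]
If $\varphi$ is satisfiable, so is $\Psi$. If $\varphi$ is $\gamma$-far, then $\Psi$ is $(k,1/2)$-sound.
\end{lemma}

\begin{proof}
Let $m=\lceil\sqrt{\log N}\rceil$ and $d=\lceil N^{1/m}\rceil$. Take a field $\F$ with $2d\le|\F|<4d$ and a set $I\subseteq\F$ of size $d$. Identify the variables of $\varphi$ with distinct points of $I^m$. A function $\F^m\to\F$ then defines a truth assignment, with nonzero values read as true.

The sites are the axis-parallel lines in $\F^m$, so $k=m|\F|^{m-1}$. The labels are the univariate polynomials of degree less than $d$, viewed as functions on a line. Put
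\[
p=\lceil\log(4k^3)\rceil,\qquad q=\lceil(p^m\ln|\F|+2)/\gamma\rceil .
\]
There is one constraint for each choice of sequences $A_1,\dots,A_m\in\F^p$ and a sequence of $q$ clauses of $\varphi$. We also write $A_i$ for the set of entries of $A_i$. The sites of the constraint are the lines
\begin{equation}\label{eq:lines}
\{(x_1,\dots,x_{i-1},\,t,\,y_{i+1},\dots,y_m):t\in\F\},
\end{equation}
where $x\in I^m$ is a variable of one of the $q$ clauses, $i\in[m]$, and $y_j\in A_j$ for all $j>i$. For $i=m$ this line contains $x$. A tuple of labels is allowed if the labels agree wherever two of these lines meet, and the resulting values at the points $x$ satisfy all $q$ clauses.

\medskip\noindent\emph{Parameters.}
We have $|\F|=O(2^{\sqrt{\log N}})$ and $N\le|\F|^m\le8^mN$, which gives the bounds on $k$. Since $p=O(\log N)$, both $p^m$ and $q$ are at most $\Lambda^{O(1)}$. So are $\log|\Sigma|=d\log|\F|$, the arity, which is at most $3qmp^m$, and $\log M\le mp\log|\F|+q\log(\Delta N)$.

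To check locality, fix a line in direction $i$ and choose a random constraint. The last $m-i$ coordinates of the line lie in $A_{i+1},\dots,A_m$ with probability at most $(p/|\F|)^{m-i}$. At most $d^{m-i+1}$ variables agree with the line in the first $i-1$ coordinates. There are at least $N/3$ clauses, so each variable occurs in the chosen clauses with probability at most $3\Delta q/N$. Hence the line belongs to the constraint with probability at most $3\Delta q\,d\,p^m/N\le\Lambda^{O(1)}/k$.

\medskip\noindent\emph{Completeness.}
Extend a satisfying assignment to a polynomial on $\F^m$ of degree less than $d$ in each coordinate. Its restrictions to the lines satisfy every constraint.

\medskip\noindent\emph{Soundness.}
Fix a list assignment with lists of size at most $k$. Call $(A_1,\dots,A_m)$ \emph{separating} if, for each $i$ and each line in direction $i$, no two members of the list of that line agree on all of $A_i$. Distinct labels agree on less than half of $\F$. A random choice therefore fails to be separating with probability at most $k\cdot k^2\cdot2^{-p}\le1/4$.

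Fix a separating choice. From any function $\sigma_0:A_1\times\dots\times A_m\to\F$ we define functions
\[
\sigma_i:\F^i\times A_{i+1}\times\dots\times A_m\to\F\qquad(i=1,\dots,m)
\]
as follows. The domain of $\sigma_i$ is a disjoint union of lines in direction $i$. On each of these lines, $\sigma_{i-1}$ is defined at the points whose $i$th coordinate is in $A_i$. At most one member of the list of the line agrees with $\sigma_{i-1}$ at these points. Let $\sigma_i$ equal that member on the line, or 0 if there is none. In this way $\sigma_0$ determines a truth assignment $\sigma_m$. We obtain at most $|\F|^{p^m}$ assignments, and they do not depend on the choice of clauses.

Now choose the $q$ clauses, and suppose the lists satisfy the resulting constraint. Select an allowed tuple from the lists. The lines~\eqref{eq:lines} with $i=1$ cover $A_1\times\dots\times A_m$; let $\sigma_0$ be given by their selected labels. We claim that on every line~\eqref{eq:lines} in direction $i$, the selected label equals $\sigma_i$. For $i=1$ this follows from the definition of $\sigma_1$. For $i>1$, each point of the line with $t\in A_i$ lies on a line~\eqref{eq:lines} in direction $i-1$. By induction and the agreement condition, the selected label agrees with $\sigma_{i-1}$ at these points. It is therefore the member of the list used to define $\sigma_i$.

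Taking $i=m$, we see that $\sigma_m$ satisfies all $q$ clauses. If $\varphi$ is $\gamma$-far, the probability that one of our assignments does so is at most $|\F|^{p^m}(1-\gamma)^q\le e^{-2}<1/4$. Thus the lists satisfy at most half of the constraints.
\end{proof}

\section{Encoding lists by Boolean variables}\label{sec:code}

We will represent each site by $b$ Boolean variables, and each label by a conjunction of a few of them. Every label gets many alternative representations, indexed by \emph{tags}.

Given $k$, $\Sigma$ and $b\ge3$, let $\ell=\lceil\log(8kb|\Sigma|)\rceil$. For each site $v$, label $a$ and tag $j\in[8^\ell]$, independently, let $S(v,a,j)\subseteq[b]$ be the set of outcomes of $\ell$ independent uniform draws from $[b]$. For $Y\subseteq[b]$ define the list
\[
L_v(Y)=\{a\in\Sigma: S(v,a,j)\subseteq Y\text{ for some tag }j\}.
\]
The proof of the following lemma is a union bound, given in Appendix~\ref{app:code}.

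\begin{lemma}\label{lem:code}
With probability at least $0.99$ both of the following hold.
\begin{enumerate}
\item[(i)] $|L_v(Y)|\le b$ for every site $v$ and every $Y$ with $|Y|\le b/32$.
\item[(ii)] Let $w\in\Sigma^k$, and let $Z$ be a set of at most $b$ pairs $(v,u)\in[k]\times[b]$ with distinct sites $v$. Then there is a tag $j$ such that $u\notin S(v,w_v,j)$ for all $(v,u)\in Z$.
\end{enumerate}
\end{lemma}

\section{A tight lower bound for properly learning DNF}\label{sec:tight}

Let $\lambda=\lambda(n)=2^{(\log n)^{2/3}}=n^{o(1)}$. Our main result is the following.

\begin{theorem}\label{thm:tight}
Assume rETH. Fix a rational $0\le\alpha<1$ and let $s=2^{\lceil n^\alpha\lambda\rceil}$. No algorithm properly PAC-learns $s$-term DNF over $n$ variables in time
\[
2^{\sqrt{n\log s}/\lambda^2}\cdot\poly(1/\eps),
\]
even with membership queries and a description of the distribution.
\end{theorem}

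The theorem rests on the next reduction. Its parameter $r$ increases the size required of a hypothesis without affecting the error. This is what allows us to absorb any polynomial dependence on $1/\eps$.

\begin{lemma}\label{lem:main}
Let $\Psi$ be a $K$-local system with $k$ sites, $M$ constraints and alphabet $\Sigma$. Let $b\ge\max\{3,\log M\}$ and $r\ge K$ be integers with $rb\le k$. Fix sets $S(v,a,j)$ satisfying Lemma~\ref{lem:code}. There are a Boolean function $f$ of at most $2kb$ variables and a distribution $D$ with the following properties.
\begin{enumerate}
\item[(a)] Given $\Psi$ and the sets, we can evaluate $f$ and sample from $D$ in time $\poly(M,2^{\ell K})$.
\item[(b)] If $\Psi$ is satisfiable, then $f$ has a DNF of size at most $M\,2^{7\ell r}$.
\item[(c)] If $\Psi$ is $(b,1/2)$-sound, then every DNF of size at most $\frac14e^{rb/(256K)}$ disagrees with $f$ with probability at least $2^{-3Kb-2}$ under $D$.
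\end{enumerate}
\end{lemma}

\begin{proof}
Partition the sites into $H=rb$ nonempty \emph{cells}, each with at most $2k/H$ sites. Partition the cells into $r$ \emph{groups} of $b$ cells. Each site $v$ has a \emph{block} of variables $x_{v,1},\dots,x_{v,b}$. Each cell has a \emph{pointer} of $\lceil\log M\rceil\le b$ further variables, whose value modulo $M$ names a constraint.

An assignment $x$ defines a list $L_v(\{u:x_{v,u}=1\})$ for each site $v$. Call a cell \emph{crowded} if its blocks contain at least two zeros in total. Define $f(x)=1$ if and only if
\begin{itemize}
\item no cell is crowded, or
\item some crowded cell points to a constraint that is satisfied by the lists of $x$.
\end{itemize}

Let $D_1$ be the following distribution. Independently in each cell, one uniformly chosen block variable is 0, the other block variables are 1, and the pointer is uniform. Then $f=1$ on the support of $D_1$. To sample from $D_2$, draw $x$ from $D_1$ and choose a uniform constraint $e$. Replace the blocks of the sites of $e$, and the pointers of the cells containing those sites, by uniformly random bits. Let $D=(D_1+D_2)/2$. Part (a) follows by enumerating labels, tags and allowed tuples.

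\medskip\noindent\emph{Proof of (b).}
The second condition in the definition of $f$ can be written as a DNF. A term specifies two zeros in one cell, the pointer of that cell, an allowed tuple $(a_v)_{v\in e}$ for the constraint $e$ it names, and a tag $j_v$ for each $v\in e$. The term requires $x_{v,u}=1$ for all $v\in e$ and $u\in S(v,a_v,j_v)$. The number of such terms is at most
\[
(kb)^2\cdot2M\cdot(|\Sigma|\,8^\ell)^K\le M\,2^{6\ell r}.
\]

Let $w$ satisfy $\Psi$. For each choice of tags $j_1,\dots,j_r$, one per group, add the term
\begin{equation}\label{eq:honest}
\bigwedge_{g=1}^r\ \ \bigwedge_{v\text{ in group }g}\ \ \bigwedge_{u\in S(v,w_v,j_g)}x_{v,u}.
\end{equation}
This adds $2^{3\ell r}$ terms. If no cell is crowded, each group has at most $b$ zeros, and they lie in distinct blocks. By Lemma~\ref{lem:code}(ii), some term~\eqref{eq:honest} is then true. Conversely, if a term~\eqref{eq:honest} is true, then $w_v$ is in the list of $v$ for every $v$. The lists satisfy all constraints, so $f(x)=1$ whether or not some cell is crowded. Thus the DNF computes $f$.

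\medskip\noindent\emph{Proof of (c).}
For a term $P$, let $Y_v$ be the set of $u$ such that $x_{v,u}$ appears unnegated in $P$. Call $v$ \emph{heavy} if $|Y_v|>b/32$, or if $P$ mentions a variable in the pointer of the cell of $v$.

Consider a cell with $y$ heavy sites. Under $D_1$, the literals of $P$ in this cell all hold with probability at most $e^{-yH/(64k)}$. Indeed, if $P$ mentions the pointer, the probability is at most $1/2$, which suffices because $y\le2k/H$. Otherwise the zero must avoid at least $yb/32$ of at most $2kb/H$ positions.

Call $P$ \emph{light} if it has fewer than $k/(4K)$ heavy sites. The cells are independent, so a term that is not light holds with probability at most $e^{-H/(256K)}$ under $D_1$.

Let $G$ be a DNF of the stated size. If $\Pr_{D_1}[G=1]<3/4$, its error exceeds $1/8$ and we are done. Otherwise, with probability at least $1/2$, an assignment $x$ drawn from $D_1$ satisfies a light term $P$ of $G$. Fix such $x$ and $P$.

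Give each heavy site the empty list and each other site the list $L_v(Y_v)$. These lists have size at most $b$ by Lemma~\ref{lem:code}(i), so they satisfy at most half of the constraints. By locality, fewer than a quarter of the constraints contain a heavy site. Hence some constraint $e$ contains no heavy site and is not satisfied by the lists $L_v(Y_v)$.

Obtain $x'$ from $x$ as follows. For each $v\in e$, replace the block of $v$ by the indicator vector of $Y_v$, and make the cell of $v$ point to $e$. The assignment $x'$ still satisfies $P$: in the changed blocks exactly the unnegated variables of $P$ are 1, and $P$ does not mention the changed pointers. The crowded cells of $x'$ are exactly the cells that meet $e$. All of them point to $e$, which the lists of $x'$ do not satisfy. So $G(x')=1$ and $f(x')=0$.

Given $x$, the sampler for $D_2$ outputs $x'$ with probability at least $M^{-1}2^{-2Kb}\ge2^{-3Kb}$. The error of $G$ under $D$ is therefore at least $\frac12\cdot\frac12\cdot2^{-3Kb}$.
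\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Suppose such a learner exists. Given a formula $\varphi$ as in Fact~\ref{fact:gap}, with $N$ large, construct $\Psi$ by Lemma~\ref{lem:list}. Set
\[
n=\lceil k^{2/(1+\alpha)}\rceil,\qquad
b=\lfloor n^{(1-\alpha)/2}\lambda^{-3/4}\rfloor,\qquad
r=\lfloor n^\alpha\lambda^{1/4}\rfloor,\qquad
\eps=2^{-3Kb-3}.
\]
Since $\log n=\Theta(\log N)$, we have $\Lambda=\lambda^{o(1)}$, and so $K$, $\ell$ and $\log M$ are all $\lambda^{o(1)}$. Also $rb=(1+o(1))k\lambda^{-1/2}$, $b\le2k\lambda^{-3/4}$ and $2kb\le n$. The hypotheses of Lemma~\ref{lem:main} on $b$ and $r$ thus hold. Choose the sets $S(v,a,j)$ at random, form $f$ and $D$, and pad to $n$ variables. Assume that the conclusions of Lemma~\ref{lem:code} hold, as they do with probability at least $0.99$.

If $\varphi$ is satisfiable, $f$ has a DNF of size at most $M2^{7\ell r}\le s$. The running time $T$ of the learner satisfies
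\[
\log T\le O(k\lambda^{-3/2})+O(Kb)\le k\lambda^{-2/3}.
\]
On the other hand, $rb/(256K)=k\lambda^{-1/2-o(1)}$. So if $\varphi$ is $\gamma$-far, every DNF of size at most $T$ has error at least $2\eps$.

We can evaluate $f$ and sample from $D$ without knowing a satisfying assignment. We can therefore answer membership queries and give the learner our sampler. Observation~\ref{obs:test} distinguishes the two cases in time $2^{O(k\lambda^{-2/3})}$. Since $k\le N\lambda^{o(1)}$, this contradicts Fact~\ref{fact:gap}.
\end{proof}

\section{Hardness of weakly learning polynomial-size DNF}\label{sec:weak}

We next consider targets of polynomial size and error close to $1/2$.

\begin{theorem}\label{thm:weak}
Assume rETH. There is a constant $c$ such that, for $g=n^{1/(\log\log n)^c}$, no algorithm properly PAC-learns $n$-term DNF to error $1/2-1/g$ in time $2^g$, even with membership queries.
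\end{theorem}

We use a gadget that will also be needed in Section~\ref{sec:poly}. Let $\Phi$ be a system of arity $K$ with $M$ constraints. We assume that every constraint has an allowed tuple, since otherwise our reductions can reject at once.

A \emph{board} for $\Phi$ with $B$ columns has a variable $x_{e,\tau,i}$ for each constraint $e$, each allowed tuple $\tau$ of $e$, and each column $i\in[B]$. The variables with first index $e$ form the \emph{window} of $e$. A window is \emph{blank} if all its variables are 0. There is a \emph{token} $(e,v,a)$ for each constraint $e$, site $v\in e$ and label $a$. When placed in column $i$, this token \emph{hits} every variable $x_{e',\tau,i}$ with $v\in e'$ and $\tau_v=a$, whether or not $e'=e$. In a \emph{random board}, the tokens are placed in independent uniform columns, and a variable is 1 exactly when it is not hit.

For a labeling $w$, the variables $x_{e,w|_e,i}$ can be hit only by the tokens $(e',v,w_v)$. There are at most $KM$ of these. So if $B>KM$, then for every placement of the tokens there is a column in which none of these variables is hit. If $w$ satisfies $\Phi$, this gives $B$ terms that meet every window and together accept every random board. In a sound system, terms that meet many windows are rarely true.

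\begin{lemma}\label{lem:board}
Suppose $\Phi$ is $(h,\eta)$-sound. If a term $P$ has unnegated variables in a $\rho$ fraction of the windows, then a random board satisfies $P$ with probability at most $\exp(-(\rho-\eta)Mh/B)$.
\end{lemma}

\begin{proof}
Let $L_v$ be the set of labels $\tau_v$, over all unnegated variables $x_{e,\tau,i}$ of $P$ with $v\in e$. These lists satisfy at least $\rho M$ constraints. After the lists longer than $h$ are emptied, at most $\eta M$ constraints are satisfied. Hence at least $(\rho-\eta)M$ constraints contain a site whose list is longer than $h$. So at least $(\rho-\eta)Mh$ tokens $(e,v,a)$ have $a\in L_v$. Each of them has a column in which it would hit an unnegated variable of $P$. All of them avoid these columns with probability at most $(1-1/B)^{(\rho-\eta)Mh}$. This gives the bound for $\rho\ge\eta$, and for $\rho<\eta$ there is nothing to prove.
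\end{proof}

\begin{lemma}\label{lem:weak}
From $\Phi$ we can construct a function $f$ of $n=\poly(K,M,|\Sigma|^K)$ variables and a distribution $D$, which can be evaluated and sampled in time $\poly(n)$, such that:
\begin{enumerate}
\item[(a)] if $\Phi$ is satisfiable, then $f$ has a DNF of size at most $n$;
\item[(b)] if $\Phi$ is $(h,\eta)$-sound, then every DNF of size at most $\eta\,e^{\eta h/(2K)}$ has error at least $1/2-2\eta$ under $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a board with $B=2KM$ columns. For each token and column, add a variable recording whether the token is in that column. Let $n_0$ be the total number of variables. Call an assignment \emph{malformed} if some token is in two columns, or if some window contains both a variable equal to 1 and a variable that is not hit but equals 0. Not being hit is a conjunction of negated token variables. The malformed assignments are therefore described by a DNF with at most $2n_0^2$ terms. Let $f(x)=0$ if and only if $x$ is not malformed and has a blank window.

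Suppose $w$ satisfies $\Phi$. To the DNF just described, add the $B$ terms $\bigwedge_e x_{e,w|_e,i}$. Consider an assignment that is not malformed. If it has a blank window, all the new terms are false. If it has none, then every variable that is not hit equals 1, so some new term is true. Thus $f$ has a DNF of size at most $3n_0^2$. Padding to $n=3n_0^2$ variables gives (a).

Let $D_1$ be a random board together with its token positions. It is not malformed. It has no blank window, because an allowed tuple is hit in at most $KM<B$ columns. So $f=1$ on the support of $D_1$. Let $D_0$ be obtained from $D_1$ by blanking a uniformly random window. Then $f=0$ on the support of $D_0$. Let $D=(D_0+D_1)/2$.

Let $G$ be a DNF of the size in (b). By Lemma~\ref{lem:board}, the terms of $G$ with unnegated variables in more than a $2\eta$ fraction of the windows have total probability at most $\eta$ under $D_1$. Any other term that is true before a random window is blanked remains true with probability at least $1-2\eta$. Hence $\Pr_{D_0}[G=1]\ge\Pr_{D_1}[G=1]-3\eta$, and the error of $G$ is at least $(1-3\eta)/2$.
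\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Apply Fact~\ref{fact:pcp}(a) to a formula of size $N$. Let $h=\lfloor N^{\beta/(2K)}\rfloor$ and $\eta=h^{-1/2}$. Since $h^K\theta\le N^{-\beta/2}\le\eta$, an unsatisfiable formula gives an $(h,\eta)$-sound system. Apply Lemma~\ref{lem:weak}, padding so that $N\le n\le N^{O(K)}$.

Take $c=2c_1+1$. For large $N$ we have $g\le N^{O(K)/(\log\log N)^c}\le h^{1/4}$. Consequently $2^g\le\eta e^{\eta h/(2K)}$ and $1/g\ge3\eta$. By Observation~\ref{obs:test}, a learner as in the theorem would decide 3-SAT in randomized time $2^{N^{o(1)}}$, contrary to rETH.
\end{proof}

\section{A $2^{n^{\Omega(1)}}$ lower bound for polynomial-size DNF}\label{sec:poly}

The target in Theorem~\ref{thm:tight} has superpolynomial size because the constraints in Lemma~\ref{lem:list} read $\Lambda^{O(1)}$ bits. We can offset this cost by replacing each block variable with a board.

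\begin{theorem}\label{thm:poly}
Assume rETH. There is a constant $c>0$ such that no algorithm PAC-learns $n$-term DNF from random examples, using DNF hypotheses, in time $2^{n^c}\poly(1/\eps)$. This holds even if the target is monotone.
\end{theorem}

\begin{proof}
Let $\varphi$ be as in Fact~\ref{fact:gap}. Construct $\Psi$ from $\varphi$ by Lemma~\ref{lem:list}, with parameters $k,K,M,\Sigma$. Construct a second system $\Phi$ from $\varphi$ by Fact~\ref{fact:pcp}(b), with constant arity $K'$ and $M'=\poly(N)$ constraints. If $\varphi$ is unsatisfiable, then $\Phi$ is $(h,1/2)$-sound for some $h=2^{\Omega((\log N)^{3/4})}=\Lambda^{\omega(1)}$.

Let $b=\lceil\sqrt N\rceil$. Choose $\ell$ and the sets $S(v,a,j)$ for $\Psi$ as in Section~\ref{sec:code}, and assume that the conclusions of Lemma~\ref{lem:code} hold. For each $(v,u)\in[k]\times[b]$ take a board $x^{v,u}$ for $\Phi$ with $B=2k\ell K'M'$ columns. The total number $n$ of variables satisfies $B\le n\le\poly(N)$. Choose $c>0$ so that $n^c\le b$ for all large $N$.

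Let $D_1$ consist of independent random boards. To generate a labeled example, draw $x$ from $D_1$, and with probability $1/2$ output $(x,1)$. Otherwise choose, uniformly and independently, a constraint $e$ of $\Psi$, a set $Y_v\subseteq[b]$ for each $v\in e$, and one window in each board $x^{v,u}$ with $v\in e$. If the lists $L_v(Y_v)$ satisfy $e$, output $(x,1)$. If they do not, blank the chosen window in each board $x^{v,u}$ with $v\in e$ and $u\notin Y_v$, and output the result with label 0.

\medskip\noindent\emph{Case 1: $\varphi$ is satisfiable.}
Let $w$ satisfy $\Psi$ and let $w'$ satisfy $\Phi$. Consider the monotone DNF
\[
\bigvee_{i=1}^B\ \ \bigwedge_{v\in[k]}\ \ \bigwedge_{u\in S(v,w_v,1)}\ \ \bigwedge_{e'\text{ in }\Phi}x^{v,u}_{e',\,w'|_{e'},\,i}.
\]
At most $k\ell K'M'<B$ tokens can hit its variables, so it accepts every positive example. In a negative example the lists $L_v(Y_v)$ do not satisfy $e$, so some $v\in e$ has $S(v,w_v,1)\not\subseteq Y_v$. One of the boards used by the DNF then has a blank window, and every term is false. Thus this DNF gives the labels.

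\medskip\noindent\emph{Case 2: $\varphi$ is $\gamma$-far.}
For a term $P$, let $Y_v$ be the set of $u$ such that $P$ has an unnegated variable in every window of $x^{v,u}$. By Lemma~\ref{lem:board}, the literals of $P$ on such a board all hold with probability at most $\exp(-h/(4k\ell K'))$. Call $v$ heavy if $|Y_v|>b/32$, and call $P$ light if it has fewer than $k/(4K)$ heavy sites. A term that is not light holds under $D_1$ with probability at most $\exp(-E)$, where
\[
E=\frac{k}{4K}\cdot\frac b{32}\cdot\frac{h}{4k\ell K'}=\frac{bh}{512KK'\ell}=b\,\Lambda^{\omega(1)}.
\]

Let $G$ be a DNF of size at most $\exp(E)/4$. Either its error exceeds $1/8$, or with probability at least $1/2$ a draw $x$ from $D_1$ satisfies a light term $P$ of $G$. Fix such $x$ and $P$. As in the proof of Lemma~\ref{lem:main}(c), some constraint $e$ of $\Psi$ contains no heavy site and is not satisfied by the lists $L_v(Y_v)$. Every board $x^{v,u}$ with $u\notin Y_v$ has a window containing no unnegated variable of $P$, and blanking such windows keeps $P$ true. The second branch of the sampler chooses this $e$, these sets $Y_v$ and such windows with probability at least $M^{-1}(2M')^{-Kb}$. So $G$ has error at least $2\eps$, where
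\[
\eps=\tfrac18M^{-1}(2M')^{-Kb}\ge2^{-b\Lambda^{O(1)}}.
\]

A learner as in the theorem runs in time at most $2^{b\Lambda^{O(1)}}<\exp(E)/4$. Observation~\ref{obs:test} then distinguishes the two cases in time $2^{N^{1/2+o(1)}}$, contradicting Fact~\ref{fact:gap}.
\end{proof}

\section{Local generators give the tight bound for polynomial-size DNF}

Lemma~\ref{lem:main} gives a polynomial-size target when $K$ and $r$ are constant and $M$ and $|\Sigma|$ are polynomial. We obtain such systems from the following assumption.

\begin{assumption}\label{as:prg}
For every $\delta>0$ there are a constant $K_0\ge2$ and functions $\Gamma_\kappa:\{0,1\}^\kappa\to\{0,1\}^{\kappa^2}$ with the following properties. Each output bit depends on at most $K_0$ input bits. For all large $\kappa$, no circuit of size $2^{\kappa^{1-\delta}}$ distinguishes the output on a uniform input from a uniform string with advantage $1/\kappa$.
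\end{assumption}

This is the security conjectured for Goldreich's generator with a suitable predicate and a random hypergraph~\cite{Gol00,AR16,AL18}. Daniely and Vardi~\cite{DV21} previously used polynomially secure local generators to prove superpolynomial hardness of learning DNF.

\begin{theorem}\label{thm:prg}
Under Assumption~\ref{as:prg} the following hold, even for learners with membership queries.
\begin{enumerate}
\item[(a)] For every $0<\delta<1/4$ and integer $C\ge1$ there is a constant $d$ such that $n^d$-term DNF cannot be properly PAC-learned in time $2^{n^{1/2-\delta}}\eps^{-C}$.
\item[(b)] For some $c>0$, $n$-term DNF cannot be properly PAC-learned to error $1/2-n^{-c}$ in time $2^{n^c}$.
\end{enumerate}
\end{theorem}

Fix $0<\delta<1/4$ and the corresponding generator $\Gamma=\Gamma_\kappa$. Let $M=\kappa^2$, $K=K_0+1$ and $t=2K_0\lceil\log\kappa\rceil$. Given strings $y^1,\dots,y^t\in\{0,1\}^M$, we define a system $\Psi_y$ over $\Sigma=\{0,1\}^t$. Split each input of $\Gamma$ into copies, each feeding at most $\kappa$ outputs. At most $\kappa+K_0\kappa$ copies are needed. They are the sites, and we add unused sites to make $k=K\kappa$. There is one constraint for each output $e$. It requires, for every $i\in[t]$, that this output equal $y^i_e$ when evaluated on the $i$th bits of the labels of the sites feeding it. The system is $K$-local, and it is satisfiable if every $y^i$ is in the range of $\Gamma$.

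The next lemma is proved in Appendix~\ref{app:random}.

\begin{lemma}\label{lem:random}
Let $h=\lfloor\kappa^{1-2\delta}\rfloor$ and $\eta=\kappa^{-\delta}$. If $y^1,\dots,y^t$ are independent and uniform, then $\Psi_y$ is $(h,\eta)$-sound with probability $1-o(1)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:prg}]
It suffices to distinguish satisfiable systems $\Psi_y$ from $(h,\eta)$-sound ones in randomized time $2^{O(h)}$. By Lemma~\ref{lem:random}, such an algorithm distinguishes $t$ independent outputs of $\Gamma$ from $t$ uniform strings with constant advantage. A hybrid argument then gives a circuit of size $2^{O(h)}<2^{\kappa^{1-\delta}}$ with advantage $\Omega(1/t)>1/\kappa$ on a single output, contrary to the assumption.

For (a), apply Lemma~\ref{lem:main} with $b=h$ and $r=1024CK^2$. Pad to $n=2kb=\Theta(\kappa^{2-2\delta})$ variables and let $\eps=2^{-3Kb-3}$. Since $\ell=O(\log\kappa)$ and $r$ is constant, the target in the satisfiable case has size at most $n^d$ for a constant $d$. We have $n^{1/2-\delta}=O(\kappa^{(1-\delta)(1-2\delta)})=o(b)$. So a learner as in (a) runs in time at most
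\[
2^{4CKb}<\tfrac14e^{4CKb}=\tfrac14e^{rb/(256K)},
\]
and Observation~\ref{obs:test} gives the required algorithm.

For (b), take $\delta=1/8$ and apply Lemma~\ref{lem:weak}. Here $n=\poly(\kappa)$ and $\eta h=\Theta(\kappa^{5/8})$. Choose $c>0$ so that $n^c\le\kappa^{1/9}$. For large $\kappa$ we have $2^{n^c}\le\eta e^{\eta h/(2K)}$ and $n^{-c}\ge3\eta$, and Observation~\ref{obs:test} applies again.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ABFKP08} M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, and T. Pitassi. The complexity of properly learning simple concept classes. \emph{J. Comput. Syst. Sci.}, 74(1), 2008.

\bibitem{AK95} D. Angluin and M. Kharitonov. When won't membership queries help? \emph{J. Comput. Syst. Sci.}, 50(2), 1995.

\bibitem{AL18} B. Applebaum and S. Lovett. Algebraic attacks against random local functions and their countermeasures. \emph{SIAM J. Comput.}, 47(1), 2018.

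\bibitem{AR16} B. Applebaum and P. Raykov. Fast pseudorandom functions based on expander graphs. In \emph{TCC}, 2016.

\bibitem{ABSS97} S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{J. Comput. Syst. Sci.}, 54(2), 1997.

\bibitem{BK22} L. Barto and M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. In \emph{SODA}, 2022.

\bibitem{BS08} E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. \emph{SIAM J. Comput.}, 38(2), 2008.

\bibitem{Bsh23} N. Bshouty. Superpolynomial lower bounds for learning monotone classes. arXiv:2301.08486, 2023.

\bibitem{CDKM00} R. Carr, S. Doddi, G. Konjevod, and M. Marathe. On the red-blue set cover problem. In \emph{SODA}, 2000.

\bibitem{CRGS26} B. Cavalar, S. de Rezende, M. Gray, and R. Santhanam. ETH-hardness of learning monotone circuits and approximating their size. arXiv:2607.12331, 2026.

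\bibitem{DS16} A. Daniely and S. Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. In \emph{COLT}, 2016.

\bibitem{DV21} A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In \emph{COLT}, 2021.

\bibitem{Din07} I. Dinur. The PCP theorem by gap amplification. \emph{J. ACM}, 54(3), 2007.

\bibitem{DFKRS11} I. Dinur, E. Fischer, G. Kindler, R. Raz, and S. Safra. PCP characterizations of NP: toward a polynomially-small error-probability. \emph{Comput. Complexity}, 20(3), 2011.

\bibitem{DHK15} I. Dinur, P. Harsha, and G. Kindler. Polynomially low error PCPs with polyloglog $n$ queries via modular composition. In \emph{STOC}, 2015. arXiv:1505.06362.

\bibitem{DS04} I. Dinur and S. Safra. On the hardness of approximating label-cover. \emph{Inform. Process. Lett.}, 89(5), 2004.

\bibitem{Fel09} V. Feldman. Hardness of approximate two-level logic minimization and PAC learning with membership queries. \emph{J. Comput. Syst. Sci.}, 75(1), 2009.

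\bibitem{Gol00} O. Goldreich. Candidate one-way functions based on expander graphs. ECCC TR00-090, 2000.

\bibitem{GGR11} P. Gopalan, V. Guruswami, and P. Raghavendra. List decoding tensor products and interleaved codes. \emph{SIAM J. Comput.}, 40(5), 2011.

\bibitem{HKSS12} L. Hellerstein, D. Kletenik, L. Sellie, and R. Servedio. Tight bounds on proper equivalence query learning of DNF. In \emph{COLT}, 2012. arXiv:1111.1124.

\bibitem{HRW20} B. Hemenway, N. Ron-Zewi, and M. Wootters. Local list recovery of high-rate tensor codes and applications. \emph{SIAM J. Comput.}, 49(4), 2020.

\bibitem{IPZ01} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63(4), 2001.

\bibitem{KS08} S. Khot and R. Saket. Hardness of minimizing and learning DNF expressions. In \emph{FOCS}, 2008.

\bibitem{KS04} A. Klivans and R. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. \emph{J. Comput. Syst. Sci.}, 68(2), 2004.

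\bibitem{KST23} C. Koch, C. Strassle, and L.-Y. Tan. Superpolynomial lower bounds for decision tree learning and testing. In \emph{SODA}, 2023. arXiv:2210.06375.

\bibitem{PV88} L. Pitt and L. Valiant. Computational limitations on learning from examples. \emph{J. ACM}, 35(4), 1988.

\bibitem{Uma99} C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In \emph{FOCS}, 1999.

\bibitem{Val84} L. Valiant. A theory of the learnable. \emph{Commun. ACM}, 27(11), 1984.

\bibitem{Var26} G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.

\end{thebibliography}

\appendix

\section{Learning model and complexity assumption}\label{app:models}

A PAC learner for $s$-term DNF receives $n$, $s$ and $\eps$. It can draw examples $(x,f(x))$, where $f$ is an unknown DNF with at most $s$ terms and $x$ has an arbitrary distribution $D$ on $\{0,1\}^n$. With probability at least $0.9$ it must output a hypothesis $G$ whose error $\Pr_{x\sim D}[G(x)\ne f(x)]$ is at most $\eps$. The learner is \emph{proper} if $G$ is a DNF, written out term by term. The size of $G$ is restricted only by the running time. A \emph{membership query} returns $f(x)$ for a point $x$ of the learner's choice. A \emph{description of the distribution} is a program that samples from $D$.

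The randomized Exponential Time Hypothesis states that, for some $c>0$, no randomized algorithm decides satisfiability of 3-CNF formulas with $N$ variables in time $O(2^{cN})$ with error probability at most $1/3$.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:code}}\label{app:code}

For (i), fix $v$ and $Y$ with $|Y|\le b/32$. Each label belongs to $L_v(Y)$ with probability at most $8^\ell\,32^{-\ell}=4^{-\ell}$, independently of the other labels. Since $|\Sigma|\le2^\ell$,
\[
\Pr\big[\,|L_v(Y)|\ge b\,\big]\le|\Sigma|^b4^{-\ell b}\le2^{-\ell b}.
\]
A union bound over $v$ and $Y$ shows that (i) fails with probability at most $k2^b(8kb)^{-b}\le12^{-3}$.

For (ii), fix $w$ and $Z$. The sites in $Z$ are distinct, so a given tag succeeds with probability $(1-1/b)^{\ell|Z|}\ge4^{-\ell}$. The $8^\ell$ tags are independent. All of them fail with probability at most $e^{-2^\ell}\le e^{-8kb|\Sigma|}$. There are at most $|\Sigma|^k2^{kb}\le e^{2kb|\Sigma|}$ choices of $w$ and $Z$, so (ii) fails with probability at most $e^{-6kb|\Sigma|}\le e^{-18}$. \qed

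\subsection{Proof of Lemma~\ref{lem:random}}\label{app:random}

Fix a list assignment with lists of size at most $h$. For a constraint $e$, the lists offer at most $h^{K_0}\le2^{t/2}$ tuples. Each tuple is allowed for exactly one value of $(y^1_e,\dots,y^t_e)$. So the lists satisfy $e$ with probability at most $2^{-t/2}$, and these events are independent for different constraints.

Let $u=\lceil\eta M\rceil$. For large $\kappa$ we have $3/\eta\le\kappa\le2^{t/4}$. The probability that at least $u$ constraints are satisfied is therefore at most
\[
\binom Mu2^{-tu/2}\le\big((3/\eta)\,2^{-t/2}\big)^u\le2^{-t\eta M/4}.
\]
There are at most $(2^t+1)^{kh}\le2^{2tkh}$ list assignments to consider. Since $kh=O(\kappa^{2-2\delta})$ and $\eta M=\kappa^{2-\delta}$, the union bound tends to 0. \qed

\end{document}
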